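# A Short Proof of Feasibility for the Entropy-Penalized Network Flow Problem Under Margin Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zholbaryssov and Domínguez-García convexify the network flow problem under cycle constraints by means of an entropy-like penalty. Their main result asserts that, for an explicit penalty slope, the penalized minimizer satisfies the cycle constraints if its flows along cycles keep a margin from capacity, and satisfies the capacity constraints if the true optimum keeps that margin. We derive both conclusions from a single first-order inequality, without dual variables or a separate estimate of the penalized optimal value. The original proof of the capacity assertion tacitly uses a nonnegative cost and edge weights of at least 1. Ours covers the same slope for nonnegative costs and weights of at least 1/3. With a corrected slope, it covers all the costs and weights in the model. We also give examples showing that, for the original slope, neither restriction can be dropped and the constant 1/3 cannot be lowered.**

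## I. Introduction

We study the least-cost dispatch of a commodity over a lossless network in which the flow on each link is driven by the difference between two nodal potentials, such as voltage angles or pressure heads. Potential differences sum to zero around every cycle. When the flow law is nonlinear, these cycle constraints make the problem non-convex.

The authors of [1], continuing their work in [2], remove the cycle constraints and the capacity constraints along cycles, and add an entropy-like penalty to the cost. Their main result, [1, Proposition 1], gives conditions under which the removed constraints still hold at the minimizer. Its proof, the only one we know of, consists of two separate arguments. For the cycle constraints, it forms a Lagrangian with five families of multipliers, writes the KKT conditions, and eliminates the multipliers. For the capacity constraints, it integrates the penalty on the overloaded links and compares objective values.

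In this paper, we replace both arguments with one inequality, which says that the objective cannot decrease from the minimizer toward another feasible point. Choosing that point to differ from the minimizer by a circulation gives the cycle constraints. Choosing it to be the true optimum gives the capacity constraints.

The statement in [1] needs a correction, because its capacity assertion can fail for small weights or negative costs. We prove the cycle assertion exactly as stated. We prove the capacity assertion with the original slope when the cost at the minimizer is nonnegative and the weights along cycles are at least $1/3$, which is less than the original argument requires. We also prove it without these two restrictions for a corrected slope.

The ingredients are classical. For fixed injections, the characterization of physical flows by a convex variational principle goes back at least to [3], [4]; see also [5], [6]. Testing optimality along a circulation is standard in network optimization [7]. The authors of [8] add an energy term and a logarithmic barrier to the dispatch cost, and analyze the result under similar margin conditions. Our inequality is the usual optimality condition for the sum of a convex and a differentiable function [9, Ch. II], and testing it at a strictly feasible point follows the familiar way of bounding multipliers with a Slater point (see, e.g., [10]). For power flow with fixed injections, the authors of [11] likewise test a first-order inequality at an interior point to keep an energy minimizer within the line limits. Our contribution is to obtain both assertions of [1] from this one condition and to determine how far the original slope is valid. No result from these works is assumed.

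## II. Preliminaries

In this section, we fix the notation and recall the two optimization problems from [1].

### A. Graph-Theoretic Notions

Consider a connected graph with arbitrarily oriented edges, edge weights $\gamma_e>0$, and node-to-edge incidence matrix $M$. Let $\mathcal Z$ be the set of edges that lie on a cycle. We assume that $\mathcal Z\neq\emptyset$, since otherwise no constraint is relaxed, and write $\gamma_{\min}:=\min_{e\in\mathcal Z}\gamma_e$.

Let $n^{(1)},\dots,n^{(c)}$ be the signed indicator vectors of the fundamental cycles. Each $n^{(i)}$ vanishes outside $\mathcal Z$. Also, $Mn^{(i)}=0$, because a cycle leaves every node that it enters.

### B. Network Flow Problem Formulation

The potential drop across an edge $e$ carrying flow $f_e$ is $h(f_e/\gamma_e)$, where $h:[-\overline y,\overline y]\to[-\phi,\phi]$ is a continuous, odd, increasing bijection, with $\overline y,\phi>0$. The vector of capacities is $\overline f:=\overline y\gamma$. The cost of the injections $u$ is $F(u):=\sum_iF_i(u_i)$, where each $F_i$ is convex and increasing. The problem of interest is

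$$
\begin{aligned}
\mathbf{P1}:\ \min_{u,f}\ \ &F(u)\\
\text{subject to}\ \ &u=Mf,\quad \underline u\le u\le\overline u,
\end{aligned}
$$

together with the box (capacity) constraints

$$|f_e|\le\overline f_e\quad\text{for all }e,\tag{1}$$

and the cycle constraints

$$\sum_{e\in\mathcal Z}n^{(i)}_e\,h(f_e/\gamma_e)=0,\quad i=1,\dots,c.\tag{2}$$

### C. Entropy-Like Penalty Function

Fix $\rho>0$, $\kappa\ge0$, and $0<\epsilon\le\overline y$, and set $a:=\overline y-\epsilon$. We say that $f$ *has margin $\epsilon$* if

$$|f_e|\le\overline f_e-\epsilon\gamma_e=a\gamma_e\quad\text{for all }e\in\mathcal Z.$$

Let $\tilde h$ be the continuous odd function given for $y\ge0$ by

$$
\tilde h(y)=\begin{cases}
h(y),&0\le y\le a,\\
h(y)+\kappa(y-a)^2,&a\le y\le\overline y,\\
\phi+\kappa\epsilon^2,&y\ge\overline y.
\end{cases}\tag{3}
$$

This is [1, (24)], with the sign misprint in its second branch corrected as continuity requires. The entropy-like function is

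$$H(f):=-\sum_{e\in\mathcal Z}\int_0^{f_e}\tilde h(x/\gamma_e)\,dx,$$

and the penalized problem is

$$
\begin{aligned}
\mathbf{P2}:\ \min_{u,f}\ \ &F(u)-\rho H(f)\\
\text{subject to}\ \ &u=Mf,\quad \underline u\le u\le\overline u,\\
&|f_e|\le\overline f_e,\quad e\notin\mathcal Z.
\end{aligned}
$$

The feasible set of P2 is closed and convex, and contains that of P1. The objective is continuous and coercive on this set, so P2 has a solution whenever it is feasible.

Finally, define

$$E:=-H(\overline f-\epsilon\gamma)=\sum_{e\in\mathcal Z}\gamma_e\int_0^ah(y)\,dy\ \ge0,\tag{4}$$

which does not depend on $\kappa$. In this notation, the slope prescribed in [1, (29)] is

$$\kappa_0:=\frac{3\,\big(F(\overline u)+\rho E\big)}{\rho\epsilon^3}.\tag{5}$$

## III. Cycle and Box Constraints From a Single Inequality

In this section, we prove the main result for a general slope, and then specialize it to explicit values of $\kappa$.

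**Proposition 1.** Let $(u^\circ,f^\circ)$ be a solution of P1, and let $(u^*,f^*)$ be a solution of P2.

(a) If $f^*$ has margin $\epsilon$, then $f^*$ satisfies the cycle constraints (2).

(b) If $f^\circ$ has margin $\epsilon$ and

$$\rho\kappa\epsilon^3\gamma_{\min}\ \ge\ F(u^\circ)-F(u^*)+\rho E,\tag{6}$$

then $f^*$ satisfies the box constraints (1).

*Proof.* Let $(u,f)$ be feasible for P2, and move from $(u^*,f^*)$ a fraction $t\in(0,1]$ of the way toward it. By optimality and the convexity of $F$,

$$\rho\big[H(f^*+t(f-f^*))-H(f^*)\big]\le t\,\big[F(u)-F(u^*)\big].$$

Dividing by $t$ and letting $t\to0$ gives

$$\rho\sum_{e\in\mathcal Z}\tilde h(f_e^*/\gamma_e)\,(f_e^*-f_e)\ \le\ F(u)-F(u^*).\tag{7}$$

(a) Both points $(u^*,f^*\pm n^{(i)})$ are feasible for P2, so (7) yields $\sum_{e\in\mathcal Z}n_e^{(i)}\tilde h(f_e^*/\gamma_e)=0$. Since $\tilde h=h$ on $[-a,a]$, this is (2).

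(b) Take $(u,f)=(u^\circ,f^\circ)$ in (7), and write $s_e:=|f_e^*|/\gamma_e$. Since $\tilde h$ is odd and $|f_e^\circ|\le a\gamma_e$, the summand of edge $e$ is at least

$$\gamma_e(s_e-a)\,\tilde h(s_e)\ \ge\ -\gamma_e\int_0^ah(y)\,dy.\tag{8}$$

Indeed, the left side is nonnegative if $s_e\ge a$, and otherwise $(a-s_e)h(s_e)\le\int_0^ah$ because $h$ is increasing and nonnegative on $[0,a]$.

If $s_k>\overline y$ for some $k\in\mathcal Z$, then by (3) the left side of (8) for this edge exceeds $\gamma_{\min}\kappa\epsilon^3$. The other summands total at least $-E$, so (7) gives

$$\rho\kappa\epsilon^3\gamma_{\min}-\rho E<F(u^\circ)-F(u^*),$$

contradicting (6). Thus, (1) holds on $\mathcal Z$, and on the remaining edges it is a constraint of P2. □

**Corollary 1.** Condition (6) holds in each of the following cases:

(i) $\kappa=\kappa_0$, $F(u^*)\ge0$, and $\gamma_{\min}\ge1/3$;

(ii) with no restriction on the weights or on the sign of the cost,

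$$\kappa\ \ge\ \kappa_1:=\frac{F(\overline u)-F(\underline u)+\rho E}{\rho\epsilon^3\gamma_{\min}}.$$

*Proof.* Both $F(u^\circ)$ and $F(u^*)$ lie in $[F(\underline u),F(\overline u)]$, which gives (ii). In case (i), the right side of (6) is at most $F(\overline u)+\rho E$, and the left side is $3\gamma_{\min}$ times this nonnegative number. □

**Remark 1.** Proposition 1 with Corollary 1(i) is [1, Proposition 1], with two conditions on its capacity assertion made explicit. The proof in [1] already relies on such conditions. The substitution $y=x/\gamma_e$ in [1, (42)] omits a factor $\gamma_e$, which is justified when $\gamma_e\ge1$. The step from (43) to (44) there discards $F(u^*)$, which is justified when $F(u^*)\ge0$.

Our bound on the weights is smaller by a factor of 3 because (7) involves the derivative of the penalty at capacity, which contributes $\epsilon\cdot\kappa\epsilon^2$. The value of the penalty contributes only $\kappa\epsilon^3/3$. ■

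## IV. Examples

Here, we show that the two conditions in Corollary 1(i) cannot be removed by any proof. Nothing in Section III depends on this section.

### A. A Ring Network

Join nodes $A$ and $B$ by two internally disjoint paths, each with $m\ge2$ edges oriented toward $B$. The edges of the first path have weight $w$, and those of the second have weight $W\ge w$. Let $C$ be the node preceding $B$ on the first path. Take $\phi=\overline y=1$, set $D:=a(w+W)$, and assume that $D>w$.

The injection limits are

$$u_A\in[-D,D],\qquad u_C\in[0,2D],\qquad u_B=-D,$$

with $u_i=0$ at all other nodes. The costs are $F_C(u_C)=2u_C$ and $F_i(u_i)=u_i-\underline u_i$ for $i\ne C$. They are smooth, convex, strictly increasing, and nonnegative within the limits, and $F(\overline u)=6D$.

Every feasible point has $u_A+u_C=D$, and hence $F(u)=2D+u_C$. The flow $f^\circ=a\gamma$ satisfies (1) and (2), and has $u_C=0$. It therefore solves P1, and it has margin $\epsilon$. It is the only solution, because when $u_C=0$ each path carries a constant flow, and (2) forces the two normalized flows to be equal.

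**Lemma 1.** In the ring network, if a solution of P2 satisfies (1), then

$$m\,h\Big(\frac{D-w}{W}\Big)\le1+\kappa\epsilon^2+\frac1\rho.\tag{9}$$

*Proof.* By (1), we have $u_C^*\le2w<2D$, and so $u_A^*>-D$. We may therefore transfer a small injection $\delta>0$ from $A$ to $C$, adding $\delta$ to the flow on $(C,B)$ and subtracting $\delta$ along the second path. The new point is feasible for P2, and $F$ increases by $\delta$.

At the solution, all edges of the second path carry the flow $x=D-f^*_{CB}\ge D-w$. By (7),

$$m\,\tilde h(x/W)-\tilde h(f^*_{CB}/w)\le1/\rho.$$

Now (9) follows from $\tilde h(x/W)\ge h((D-w)/W)$ and $\tilde h\le1+\kappa\epsilon^2$. □

### B. Small Weights and Negative Costs

Take $m=2$, $h(y)=y$, $\epsilon=0.1$, $\rho=10$, and $W=w$. Then $D=1.8w$, $E=1.62w$, and

$$\kappa_0=300\big(F(\overline u)+\rho E\big)=300\cdot27w,$$

while (9) is equivalent to $\kappa\ge50$.

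For $w=1/200$, we obtain $\kappa_0=40.5$. With this slope, every solution of P2 violates (1), although the cost is nonnegative and $f^\circ$ has margin $\epsilon$.

For $w=1$, subtract the constant $26.9$ from $F_A$. This affects neither $f^\circ$ nor Lemma 1, but it changes (5) to $\kappa_0=30$. Again, every solution of P2 violates (1), this time with unit weights.

### C. Sharpness of the Bound on the Weights

**Proposition 2.** For every $w\in(0,1/3)$, there is an instance with $\gamma_{\min}=w$ and costs that are nonnegative within the injection limits, in which the solution of P1 has margin $\epsilon$, but every solution of P2 with $\kappa=\kappa_0$ violates (1).

*Proof.* Choose $\epsilon\in[1/2,1)$ and $D$ such that $w<D<\epsilon/3$. Consider the ring network with $W:=D/a-w>w$ and $\rho=1$. The numbers $b:=(D-w)/W$ and $r:=3D/\epsilon$ both lie in $(0,1)$, so there is $p>0$ with $b^p>r$. Let $h(y)=\operatorname{sgn}(y)|y|^p$.

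Since $h\le1$, (4) gives $E\le m(w+W)a=mD$, and hence $\kappa_0\epsilon^2\le r(m+6)$. Thus, (9) would imply $m(b^p-r)\le2+6r$, which fails for large $m$. □

## V. Concluding Remarks

We showed that, under the margin conditions of [1], the two feasibility guarantees for the entropy-like relaxation follow from two substitutions in the inequality (7). The cycle guarantee holds for every slope. The capacity guarantee holds for the original slope $\kappa_0$ when the cost is nonnegative and the weights along cycles are at least $1/3$, and this constant is the best possible over the flow laws that the model admits. For other costs and weights, the slope $\kappa_1$ restores the guarantee. As in [1], the margin of the penalized minimizer remains a hypothesis, to be checked after P2 is solved.
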